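# Degree Limits of Closed-Form Bridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed-form estimator replaces a search by a substitution. We study how close such an estimator can come to the under-determined bridge solution, which minimizes $\|\alpha\|_k$ subject to $X\alpha=y$ on $M$ samples. The estimator may depend on $X$ in any way, and is a rational function of degree $d$ in $y$. We construct one that is within a factor $\sqrt{1+2M/d}$ of the optimum for every $k\ge1$. For $k=1$ this is best possible up to a constant, and we find the exact asymptotics for bounded targets. For every other $k\ne2$, near-optimality requires degree $M^{1-o(1)}$, which matches the exponent of the construction.

## 1. Introduction

With fewer samples than features, a linear model fits the data in many ways, and a penalty is needed to choose among them. The $\ell_2$ penalty gives a solution that is linear in the targets. The *bridge* penalty [2] uses the $\ell_k$-norm and concentrates the coefficients when $k<2$, but its solution is normally found by iteration.

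Toh, Molteni and Lin [1], following [3], proposed an analytic bridge solution for compressive classification. Their derivation of the dual form rests on a supposition that makes the minimizer linear in the targets. The supposition fails, and so does the resulting formula (Section 5). We ask how much of their aim can be recovered by accepting an approximate minimizer and raising the degree of the formula.

Our results are the following.

- For every $X$ and $k$, a rational formula of degree $d$ fits the data exactly and exceeds the optimal norm by a factor of at most $\sqrt{1+2M/d}$. The number of features plays no role.
- For $k=1$, the best possible factor has order $\sqrt{1+M/d}$ for all $M$ and $d$. For bounded targets, its square is $1+(1+o(1))M^2/(d(d+2M))$ as $M,d\to\infty$.
- For $1<k<2$, a bounded degree gains only a constant factor over linear formulas. For every $k>1$ other than $2$ and every $\gamma>0$, a factor $1+1/\mathrm{polylog}\,M$ requires degree above $M^{1-\gamma}$.

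Thus the degree of a near-optimal closed form jumps from one at $k=2$ to about the number of samples at every other exponent.

## 2. Preliminaries

Let $X\in\mathbb R^{M\times D}$ have rank $M$, and let $1\le k<\infty$. The bridge problem in dual form defines a norm
$$\|y\|_X=\min\{\|\alpha\|_k: X\alpha=y\}.$$
Write $\alpha^*(y)$ for a minimizer and $\mathcal Y=\{y:\|y\|_X\le1\}$.

A *formula of degree $d$* is a quotient $P/Q$ of polynomials $P:\mathbb R^M\to\mathbb R^D$ and $Q:\mathbb R^M\to\mathbb R$ of degree at most $d$, with
$$XP(y)=Q(y)\,y,\qquad Q(y)>0\ \text{ for } y\ne0 .$$
Its *ratio* is $\sup_{y\neq0}\|P(y)/Q(y)\|_k/\|y\|_X$. Define
$$R_k(M,d)=\sup_{D,\,X}\ \inf_{P/Q}\ \text{ratio}.$$

For *bounded targets* we require $Q>0$ only on $\mathcal Y\setminus\{0\}$, and replace the ratio by the supremum of $\|P/Q\|_k$ on that set. This defines $R_k^\circ(M,d)\le R_k(M,d)$. Both quantities are nondecreasing in $M$, because a formula for $\mathrm{diag}(X,I)$ restricts to one for $X$.

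The case $d=1$ is the classical theory of projection constants. Kadec and Snobar [4] give $R_k(M,1)\le\sqrt M$. Lewis [5] improves this to $M^{|1/k-1/2|}$, and Sobczyk's example [6] shows that this order is attained. Norm-minimizing linear inverses are studied further in [7].

Less is known for nonlinear formulas. Warren's rational barycentric coordinates [8] are exact on a polytope, but their degree grows with its number of facets. Barvinok used spaces of polynomials to approximate a norm [9] and a convex body [10] within factors of order $\sqrt{1+M/d}$. These are the closest results to Section 3, though they do not give a formula for $\alpha$. We know of no earlier determination of $R_k$ or $R_k^\circ$ for growing degree.

## 3. Rational Bridge Regression

We precompute bridge solutions at finitely many targets and combine them with weights that are rational in $y$.

### 3.1 A balanced design

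A *design* is a finitely supported positive measure $\nu$ on $\mathcal Y$. Let $V$ be spanned by a vector $m(u)$ of monomials whose Gram matrix $G=\int mm^T\,d\nu$ is invertible. The kernel $K(y,u)=m(y)^TG^{-1}m(u)$ satisfies
$$\int K(y,u)f(u)\,d\nu(u)=f(y)\quad(f\in V),\qquad \int K(y,u)^2d\nu(u)=K(y,y).\tag{1}$$

**Lemma 1.** *Let $V,V'$ be either*

*(a) the homogeneous polynomials of degrees $j$ and $j+1$, or*

*(b) the even polynomials of degree at most $s$ and at most $s+L$, where $s,L$ are even.*

*Let $N,N'$ be their dimensions. For every $\varepsilon>0$ there is a design with invertible Gram matrices whose kernels satisfy*
$$K'(y,y)\le(1+\varepsilon)\frac{N'}{N}K(y,y)\qquad(y\in\mathcal Y).\tag{2}$$

*Proof.* Designs with invertible Gram matrices exist because $\mathcal Y$ has interior points. On these designs put
$$\Phi(\nu)=\frac{\log\det G'}{N'}-\frac{\log\det G}{N}.$$
We first show that $\Phi$ is bounded above.

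Use the graded lexicographic order. For a monomial $u^a\in V$, let $h_a$ be its squared $L^2(\nu)$ distance from the span of the earlier monomials of $V$. Define $h'_b$ likewise in $V'$. Then $\det G=\prod h_a$ and $\det G'=\prod h'_b$.

Suppose $a\le b$ coordinatewise. Multiplication by $u^{b-a}$ sends the monomials of $V$ preceding $u^a$ to monomials of $V'$ preceding $u^b$. Since $\mathcal Y$ is bounded, $h'_b\le Ch_a$ with $C$ independent of $\nu$. It therefore suffices to couple a uniform $a$ with a uniform $b$ so that $a\le b$.

Given a uniform exponent $a$ of degree $j$, increase its $i$th coordinate with probability $(a_i+1)/(M+j)$. Each $b$ of degree $j+1$ then has probability proportional to $\sum_i b_i=j+1$, so $b$ is uniform. This settles (a). In (b), the degree of $a$ is distributed as the degree of $b$ conditioned to be at most $s$. Couple the two degrees monotonically and repeat the same step. Hence $\Phi\le\log C$.

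If (2) fails at $y$, add mass $\varepsilon/K'(y,y)$ at $y$. By the matrix determinant lemma, $\Phi$ increases by
$$\frac{\log(1+\varepsilon)}{N'}-\frac1N\log\Big(1+\varepsilon\frac{K(y,y)}{K'(y,y)}\Big)\ge\frac1{N'}\Big(\log(1+\varepsilon)-\frac{\varepsilon}{1+\varepsilon}\Big).$$
The right side is positive and independent of $\nu$. So (2) holds whenever $\Phi(\nu)$ is close enough to its supremum. ∎

**Remark 1:** With one determinant, this is the variational argument of Kiefer and Wolfowitz [11]. Factoring a determinant along a monomial order goes back to Zaharjuta [12].

### 3.2 A formula for arbitrary targets

**Theorem 1.** *For every $k\ge1$ and $j\ge0$,*
$$R_k(M,2j+1)\le\sqrt{\frac{M+j}{j+1}}.$$
*In particular, $R_k(M,d)\le\sqrt{1+2(M-1)/d}$ for all $d\ge1$.*

*Proof.* Take the design of Lemma 1(a), where $N'/N=(M+j)/(j+1)$, and set
$$\hat\alpha(y)=\frac1{K(y,y)}\int\alpha^*(u)\,K(y,u)\,K'(y,u)\,d\nu(u).\tag{3}$$
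The numerator and denominator are homogeneous of degrees $2j+1$ and $2j$, and $K(y,y)>0$ for $y\ne0$. Each coordinate of $u\mapsto uK(y,u)$ lies in $V'$, so (1) gives $X\hat\alpha(y)=y$.

On $\mathcal Y$ we have $\|\alpha^*(u)\|_k\le1$. For $\|y\|_X=1$, Cauchy–Schwarz and (2) give
$$\|\hat\alpha(y)\|_k^2\le \frac{K'(y,y)}{K(y,y)}\le(1+\varepsilon)\frac{M+j}{j+1}.$$
Homogeneity extends the bound to all $y$. Let $\varepsilon\to0$. For the last claim take $j=\lfloor(d-1)/2\rfloor$. ∎

**Remark 2:** The proof works for any norm on $\mathbb R^D$. At $j=0$ it recovers the Kadec–Snobar bound.

### 3.3 Extension to bounded targets

When the scale of $y$ is known, several degrees can be mixed. The Chebyshev weights below follow the idea of [10].

**Theorem 2.** *Let $s\ge0$ and $L\ge2$ be even, and let $\theta_0=\frac12\log(1+\frac M{s+1})$. For every $k\ge1$,*
$$R^\circ_k(M,2s+2L)\le\cosh(\theta_0+2/L).$$

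*Proof.* Put $\theta=\theta_0+2/L$ and $\tau=\cosh\theta$. Take the design of Lemma 1(b) with $\varepsilon=1$, and average it with its reflection in the origin. This preserves both Gram matrices.

For $0\le i\le L$, let $V_i$ consist of the polynomials of degree at most $s+i$ with the parity of $i$. For odd $i$, multiplication by $u_1$ embeds $V_i$ in $V_L$, so every $V_i$ has an invertible Gram matrix. Let $K_i$ be its kernel and $\kappa_i=K_i(y,y)$.

Multiplication by $u_1$ also shows that $\dim V_0\ge\frac12\binom{M+s}{M}$. Moreover,
$$\dim V_L\le\binom{M+s+L}{M}\le e^{2L\theta_0}\binom{M+s}{M}.$$
Thus, on $\mathcal Y$,
$$\kappa_L\le4e^{2L\theta_0}\kappa_0\le\cosh^2(L\theta)\,\kappa_0.\tag{4}$$

For $i\le j$, symmetry and (1) give
$$\Big(\int K_iK_j\,d\nu,\ \int u\,K_iK_j\,d\nu\Big)=\begin{cases}(\kappa_i,\,0),&j-i\text{ even},\\(0,\,\kappa_i\,y),&j-i\text{ odd}.\end{cases}\tag{5}$$
Set $\sigma_i=\sinh((L+1-i)\theta)$ for $1\le i\le L+1$, together with $\sigma_0=\tau\sigma_1$ and $\sigma_{L+2}=0$. Let $c_i=\sigma_i-\sigma_{i+2}$ and
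$$\psi(y,u)=\sum_{i=0}^Lc_iK_i(y,u),\qquad P(y)=\int\alpha^*(u)\,\psi(y,u)^2\,d\nu(u).$$
By (5), $XP=Qy$ and $\|P\|_k\le S$, where
$$Q=\sum_i2c_i\sigma_{i+1}\kappa_i,\qquad S=\int\psi^2d\nu=\sum_ic_i(\sigma_i+\sigma_{i+2})\kappa_i.$$
Since $\sigma_i+\sigma_{i+2}=2\tau\sigma_{i+1}$ for $1\le i\le L-1$, only the end terms survive in
$$\tau Q-S=\sinh^2\theta\,\big(\cosh^2(L\theta)\kappa_0-\kappa_L\big).$$
This is nonnegative on $\mathcal Y$ by (4). Also $S>0$, because $\int\psi\,d\nu=\sigma_0>0$. Hence $Q>0$ and $\|P/Q\|_k\le\tau$ on $\mathcal Y$. ∎

## 4. Lower Bounds

### 4.1 The case $k=1$

We need a restricted-range inequality of Mhaskar–Saff type [13], which we prove in explicit form.

**Lemma 2.** *Let $p$ be a univariate polynomial of degree at most $m$, and let $b>0$. Define $a\in(0,1)$ by*
$$\frac{\sqrt{1-a^2}}{a}=\frac{2b}{\sqrt{(m+2)(m+2+4b)}}.$$
*Then at least half of $\int_{-1}^1|p(t)|(1-t^2)^b\,dt$ comes from $[-a,a]$.*

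*Proof.* Let $\rho^{-2}=1+4b/(m+2)$ with $\rho>0$, so that $a=2\rho/(1+\rho^2)$. Under the substitution $t(\zeta)=a(\zeta+\zeta^{-1})/2$,
$$1-t^2=\frac{(1-\rho^2\zeta^2)(1-\rho^2\zeta^{-2})}{(1+\rho^2)^2}.$$
The function
$$f(\zeta)=\zeta^{m+2}\,p(t(\zeta))\,t'(\zeta)\Big(\frac{1-\rho^2\zeta^2}{1+\rho^2}\Big)^{2b}$$
is holomorphic near the closed unit disc. The unit circle covers $[-a,a]$ twice, and there $|f|=|p\,t'|(1-t^2)^b$.

The real points $\rho<|\zeta|<1$ cover $a<|t|<1$ once. At such a point write $\zeta^2=e^{-x}$. Then $|p\,t'|(1-t^2)^b=|f|e^{E}$, where
$$E=\frac{(m+2)x}2-2b\sum_{i\ge1}\rho^{2i}\,\frac{\sinh(ix)}{i}\le x\Big(\frac{m+2}2-\frac{2b\rho^2}{1-\rho^2}\Big)=0.$$
The claim follows from the Fejér–Riesz inequality $\int_{-1}^1|f|\le\frac12\int_{|\zeta|=1}|f|\,|d\zeta|$ [14, Theorem 3.13]. ∎

**Theorem 3.** *For every integer $r$ with $1\le r\le M-4$,*
$$R_1^\circ(M,d)^2-1\ \ge\ \frac{4^{-1/r}\,(M-3-r)^2}{(d+r+2)(d+2M-4-r)}.\tag{6}$$
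*Consequently $R_1(M,d)=\Theta(\sqrt{1+M/d})$ with absolute constants, and*
$$R_1^\circ(M,d)^2-1\ \sim\ \frac{M^2}{d(d+2M)}\qquad\text{as }\min(M,d)\to\infty.\tag{7}$$

*Proof.* Define $\kappa\in(0,1)$ by equating $\kappa^{-2}-1$ with the right side of (6). We claim that for every unit vector $x$ and every polynomial $p$ of degree at most $d$,
$$\int\langle u,x\rangle\,p(u)\,du\le\kappa\int|p(u)|\,du,\tag{8}$$
where the integrals are over the Euclidean unit sphere.

Averaging $p$ over the rotations that fix $x$ preserves the left side and does not increase the right. So we may take $p$ to be a nonzero polynomial in $t=\langle u,x\rangle$. Give $t$ the probability density proportional to $|p(t)|(1-t^2)^{(M-3)/2}$, and put $g(t)=|t|/\sqrt{1-t^2}$. Apply Lemma 2 to $t^rp(t)$ with $m=d+r$ and $b=(M-3-r)/2$. Together with Jensen's inequality it gives
$$g(\mathbb E|t|)^r\le\mathbb E\,g(t)^r\le2g(a)^r=g(\kappa)^r .$$
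This proves (8).

Fix $0<c<1$. Choose unit columns $x_j$ of $X$ so densely that $\mathcal Y=\mathrm{conv}(\pm x_j)$ contains the sphere of radius $c$. Suppose $\|P/Q\|_1\le R$ on that sphere. Since $cQ(cu)=\sum_j\langle u,x_j\rangle P_j(cu)$, inequality (8) gives
$$c\int Q(cu)\,du\le\kappa\sum_j\int|P_j(cu)|\,du\le\kappa R\int Q(cu)\,du .$$
Letting $c\to1$ proves (6). The order of $R_1$ follows from (6) with $r=1$, the trivial bound $R_1\ge1$, and Theorem 1.

For (7), put $\mu=\min(M,d)$. The lower bound is (6) with $r=\lfloor\sqrt\mu\rfloor$. For the upper bound, take an even $L\sim d/\sqrt\mu$ and the largest even $s$ with $2s+2L\le d$. Then $2s\sim d$, and Theorem 2 gives
$$R_1^\circ(M,d)^2-1\le\sinh^2\theta_0\;e^{(4/L)\coth\theta_0}=\frac{M^2}{4(s+1)(M+s+1)}\exp\Big(\frac4L+\frac{8(s+1)}{LM}\Big).$$
The exponential tends to one. ∎

**Remark 3:** By (7), a fixed factor $\tau>1$ on bounded targets takes degree $(\tau/\sqrt{\tau^2-1}-1+o(1))M$ in the worst case. For $\tau=2$ this is about $0.155M$.

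### 4.2 Low degree for $1<k<2$

**Theorem 4.** *For $1<k<2$, $\ R_k(M,d)\ge M^{1/k-1/2}/(46d^2)$.*

*Proof.* Let $P/Q$ have ratio $R$. Choose $y_0$ maximizing $Q(y)/(1+\|y\|_X)^{2d}$, and put $s=1+\|y_0\|_X$. Let $Z$ be the derivative of $P/Q$ at $y_0$, so that $XZ=I$. For $\|h\|_X=1$, consider
$$f(t)=P(y_0+th)-Q(y_0+th)\,P(y_0)/Q(y_0).$$
For $|t|\le s/d$ we have $Q(y_0+th)\le e^2Q(y_0)$, and hence $\|f(t)\|_k\le3e^2sR\,Q(y_0)$. Bernstein's inequality bounds $\|f'(0)\|_k$ by $d^2/s$ times this quantity. Since $f'(0)=Q(y_0)Zh$, the linear formula $Z$ has ratio at most $23d^2R$.

Now use Sobczyk's example [6]. Let $N$ be a power of two with $M<N\le2M$. Let $H$ be the symmetric orthogonal Sylvester–Hadamard matrix of order $N$, and let the $N/2$ rows of $X$ span its $+1$ eigenspace. Then $XH=X$, so
$$\frac N2=\mathrm{tr}(ZXH)\le N^{-1/2}\sum_j\|ZXe_j\|_1\le N^{3/2-1/k}\cdot23d^2R .$$
Rearrange and use monotonicity in $M$. ∎

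### 4.3 A network of high sign degree

To reach nearly linear degree, we build a function whose sign no polynomial of lower degree can reproduce. Section 4.4 makes a bridge solution compute it. The plan of alternately raising the degree and re-encoding the input comes from work on Boolean circuits by Bun and Thaler [15] and Sherstov and Wu [16]. Here the function must also have a small Lipschitz constant, which calls for different encodings.

From now on $n$ is large. A quantity is *moderate* if it is at most a fixed power of $\log n$. For a vector of any length write $\|v\|=\|v\|_2/\sqrt n$. Lipschitz constants refer to this norm, and matrices carry the spectral norm. Scalar functions act coordinatewise. Write $[p]$ for the sum of the absolute values of the coefficients of $p$.

Let $\mathcal C=[-1,1]^n$ and $\mathcal B=\{w\in\mathbb R^n:\|w\|\le7\}$. A polynomial $p$ *represents* $F$ on a set if $pF>0$ at every point of the set where $|F|\ge1$. We call $F$ *$a$-hard* there if every such $p$ has degree at least $n^a$.

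We use the Fejér–Korovkin kernel $\Omega_N(\omega)$, the multiple of $\big|\sum_{j=0}^N\sin\frac{(j+1)\pi}{N+2}\,e^{ij\omega}\big|^2$ with mean one. It is even and nonnegative, has degree $N$, and satisfies
$$\frac1{2\pi}\int_{-\pi}^{\pi}(1-\cos\omega)\,\Omega_N(\omega)\,d\omega=1-\cos\frac\pi{N+2}\le\frac{\pi^2}{2N^2}.\tag{9}$$

**Lemma 3.** *For every $a<1$ there is an $L$ with the following property. For all large $n$ there are $n\times n$ matrices $B_1,\dots,B_L$ of moderate norm such that*
$$F(z)=9^L\,\mathrm{mean}(x_L),\qquad x_0=z,\quad x_l=\cos(B_lx_{l-1}),$$
*is $a$-hard on $\mathcal C$.*

*Proof.* The function $\mathrm{mean}(z)$ is $0$-hard. We show that one more layer improves any exponent $a\in[0,1)$ to $a'=a+(1-a)/7$. Finitely many repetitions then prove the lemma. Put $b=a+(1-a)/6$.

**Step 1: obtaining a margin.** Suppose $F$ has a moderate Lipschitz constant and is represented on $\mathcal C$ or $\mathcal B$ by $p_0$ of degree $d$. We claim that some $p$ of degree at most $d$ satisfies
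$$[p]\le n^{4d},\qquad \mathrm{sgn}(F)\,p\ge1\ \text{ at all points of that set with }|F|\ge2.\tag{10}$$

Normalize $[p_0]=1$. For $\xi$ uniform on $\mathcal C$, put
$$g_x(\xi)=p_0\big((1-1/n)x+\xi/n\big),\qquad p(x)=n^{4d}\,\mathbb E\,g_x(\xi).$$
The bound on $[p]$ is immediate. If $|F(x)|\ge2$, convexity of the set and the Lipschitz bound show that $g_x$ has the sign of $F(x)$ on all of $\mathcal C$. Inverting the substitution gives $1\le n^{2d}[g_x]$.

Expand $g_x$ in products of Legendre polynomials. There are at most $(n+1)^d$ products. Each is bounded by one, has mean square at least $3^{-d}$, and has coefficient sum at most $3^d$. So
$$[g_x]\le(9(n+1))^d\,\mathbb E|g_x|\le n^{2d}\,\mathbb E|g_x|,$$
which proves (10).

**Step 2: from the cube to the ball.** Let $F$ be $a$-hard on $\mathcal C$, with a moderate Lipschitz constant. We show that $G(w)=3F(\cos w)$ is $b$-hard on $\mathcal B$. Otherwise, take $p$ as in (10) for $G$, with $d<n^b$. Let $J=2\lceil n^{(1-a)/6}\rceil$.

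Encode each coordinate $z_i=\cos\theta$ of $z\in\mathcal C$ independently. Among the $J$ points $\omega\in(-\pi,\pi]$ with $J\omega\equiv\theta\pmod{2\pi}$, choose $\omega$ with probability $\Omega_{J/2}(\omega)/J$. Set $w_i=\pm J\sin\omega$ with a fair sign.

The unweighted average of $\cos j\omega$ over these $J$ points is $\cos(j\theta/J)$ if $J$ divides $j$, and zero otherwise. Hence the probabilities sum to one. Also $\mathbb E\,w_i^j$ is a polynomial in $z_i$ of degree at most $\lfloor j/J+1/2\rfloor\le2j/J$. Therefore $\mathbb E\,p(w)$ is a polynomial in $z$ of degree at most $2d/J<n^a$.

The same averaging and (9) give $\mathbb E(1-\cos\omega)\le2\pi^2/J^2$. Thus $\mathbb E\,w_i^2<40$ and $\mathbb E\,\omega^2\le\pi^4/J^2$. Since $z_i=\cos J\omega$,
$$(\cos w_i-z_i)^2\le\min(2,\,J|\omega|^3/6)^2\le J^{2/3}\omega^2 .$$
By Hoeffding's inequality, outside an event of probability $2e^{-n/J^4}$,
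$$w\in\mathcal B,\qquad\|\cos w-z\|^2\le2/J .$$

Suppose $|F(z)|\ge1$. Outside that event, $|G(w)|\ge2$ and $G(w)$ has the sign of $F(z)$, so $\mathrm{sgn}(F(z))\,p(w)\ge1$. In all cases $|p(w)|\le n^{5d}$, and $d\log n=o(n/J^4)$. So $\mathbb E\,p(w)$ represents $F$, a contradiction.

**Step 3: from the ball to the cube.** Let $\Lambda\ge1$ be a moderate Lipschitz bound for $G$, and put
$$T=\Lambda\log^4n,\qquad N=\lceil12\Lambda T\rceil,\qquad m=\lceil n^bT^{-2}\log^2n\rceil .$$
We find an orthogonal $U$ for which $F'(z)=3G(TU^Tz)$ is $a'$-hard on $\mathcal C$.

For $w\in\mathcal B$ with $|G(w)|\ge1$, multiply the vector of monomials of degree below $n^b$ by $\mathrm{sgn}\,G(w)$. By Step 2 and separation, this compact set of vectors has zero in its convex hull. Carathéodory's theorem yields a set $Y$ of at most $(n+1)^{n^b}+1$ such points $w$ on which $G$ is still $b$-hard.

For Haar-random $U$, a point $w\in\mathcal B$ and a Euclidean unit vector $s$, the spherical cap bound gives $\Pr(\langle Uw,s\rangle\ge x)\le e^{-x^2/98}$. Taking $\frac12$-nets in the coordinate subspaces of dimension $m$, we get
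$$\Pr\Big(\max_{|S|=m}\|(Uw)_S\|_2\ge T\sqrt m/4\Big)\le(5n)^me^{-mT^2/6272}=o(1/|Y|).$$
Fix a $U$ that avoids these events for all $w\in Y$. Then $v=Uw/T$ has fewer than $m$ *large* coordinates, meaning $|v_i|>1/4$, and their squares sum to at most $m/16$.

Write $\Omega_N=1+2\sum_{j\le N}\rho_j\cos j\omega$, where $|\rho_j|\le1$. With the Chebyshev polynomials $\mathsf T_j$, define
$$\xi(t)=(2t)^{2N},\qquad W(t,\omega)=1+\xi(t)+2\sum_{j=1}^N\rho_j\mathsf T_j(t)\cos j\omega .$$
For $t=\cos\theta$ we have $W-\xi=\frac12(\Omega_N(\omega-\theta)+\Omega_N(\omega+\theta))$. For $|t|>1$, the last term of $W$ has absolute value at most $\sum_{j\le N}|2t|^j\le\xi(t)$. So $W\ge0$ everywhere, and its mean over $\omega$ is $1+\xi(t)$.

Draw independent $\omega_i$ with densities proportional to $W(v_i,\cdot)$, and set $Z_i=\cos\omega_i$. If $|v_i|\le1/4$, then (9) gives
$$\mathbb E(Z_i-v_i)^2\le\pi^2/N^2+4^{1-N}\le11/N^2 .$$
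The large coordinates contribute at most $3m$ to $\|Z-v\|_2^2$. By Hoeffding's inequality, $\|Z-v\|\le4/N$ except with probability $e^{-n/(8N^4)}$. When this bound holds, $|G(TU^TZ)-G(w)|\le1/3$.

Suppose $F'$ is not $a'$-hard, and take $p$ as in (10) for $F'$, with $d<n^{a'}$. Since $|p(Z)|\le n^{4d}$,
$$\mathrm{sgn}(G(w))\,\prod_i(1+\xi(v_i))\;\mathbb E\,p(Z)\ge\frac12\qquad(w\in Y).\tag{11}$$

We now lower the degree of this expression. A monomial of $p$ involving the variables in a set $I$ contributes its coefficient times
$$\prod_{i\in I}h_i(v_i)\sum_{S\cap I=\emptyset}\ \prod_{i\in S}\xi(v_i),$$
where $|I|\le d$, $\deg h_i\le2N$ and $|h_i|\le1+\xi$. Discard all terms with $|S|>t$, where $t$ is the least integer with $2^{Nt}\ge8n^{4d+Nm}$. On $Y$ the total error is at most
$$[p]\,2^{-Nt}\prod_i\big(1+2^N\xi(v_i)\big)\le n^{4d}\,2^{-Nt}\,(1+2^{-N})^n\,n^{Nm}\le\frac14 .$$
By (11), the remaining polynomial represents $G$ on $Y$. Its degree in $w$ is at most
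$$2N(d+t)=O(Nd+Nm\log n)=O\big(Nn^{a'}+n^b/\log n\big)=o(n^b).$$
This contradicts the choice of $Y$. Hence $F'(z)=9F(\cos(TU^Tz))$ is $a'$-hard. ∎

### 4.4 Near-optimal formulas for every $k\ne2$

**Theorem 5.** *Let $1<k<\infty$, $k\ne2$, and $0<\gamma<1$. There is a constant $C=C(k,\gamma)$ such that, for all large $M$,*
$$R_k(M,d)\ge1+(\log M)^{-C}\qquad\text{whenever }d\le M^{1-\gamma}.$$

*Proof.* Take $F$ from Lemma 3 with $a=1-\gamma/2$. Implied constants depend only on $k$ and $\gamma$.

**Step 1: changing the activation.** Let $\phi(t)=\mathrm{sgn}(t)|t|^{k-1}$, and let $\chi$ be the inverse of $t\mapsto t+\phi(t)$. Then $\chi$ is odd and 1-Lipschitz. Away from zero,
$$\chi''=-\frac{\phi''(\chi)}{(1+\phi'(\chi))^3}.$$
Because $k\neq2$, this does not vanish on $(0,\infty)$. At infinity it is $O(|t|^{-1-\beta})$, where $\beta=2-k$ for $k<2$ and $\beta=(k-2)/(k-1)$ for $k>2$.

Hence $h(t)=\chi(t+1)-2\chi(t)+\chi(t-1)$ is odd, Lipschitz, integrable and nonzero. Choose $\omega>0$ with $c=\int h(x)\sin(\omega x)\,dx\ne0$. As in classical neural network approximation [17],
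$$\cos t=c^{-1}\int h(t/\omega+x)\sin(\omega x)\,dx .$$
Restrict the integral to $[-S,S]$ and take a Riemann sum of mesh $S^{-2}$. This gives $\sigma(t)=\sum_jc_j\chi(t/\omega+x_j)$, with $O(S^3)$ terms, $|x_j|\le S+1$ and $\sum|c_j|=O(S)$.

The discretization error is $O(1/S)$. The truncation error is $O(1)$ everywhere and $O(S^{-\beta})$ for $|t|\le\omega S/2$. Therefore
$$\sigma(t)=O(1),\qquad|\sigma(t)-\cos t|=O\big(S^{-\beta}(1+|t|)\big).$$

Replace $\cos$ by $\sigma$ in $F$. Each layer adds an error $O(S^{-\beta}(1+\|B_l\|))$ and multiplies the earlier error by at most $\|B_l\|$. A moderate $S$ thus gives a network
$$\bar u_0=z,\qquad \bar u_l=\chi(W_l\bar u_{l-1}+b_l),$$
and a linear functional $\ell$ with $|\ell(\bar u_L)-F(z)|\le1/4$ on $\mathcal C$. Its width is a moderate multiple of $n$. Let the moderate number $\Lambda\ge1$ bound all $\|W_l\|$, all $\|b_l\|$ and the Lipschitz constant of $\ell$. Put $\Gamma=(2\Lambda)^L$, so that $\|\bar u_l\|\le\Gamma$.

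**Step 2: a convex objective.** We weight the layers geometrically. For small $\eta>0$, put $u_0=z$ and $r_l=u_l-W_lu_{l-1}-b_l$, and define
$$E(u_1,\dots,u_L)=(1+s)^{k/2}+\frac1n\sum_{l=1}^L\eta^l\|u_l\|_k^k,\qquad s=\sum_{l=1}^L\eta^l\|r_l\|^2 .$$
Let $u$ minimize $E$. Comparison with $u_1=\dots=u_L=0$ gives $s\le8\Lambda^2\eta$. For $\Lambda^2\eta$ small, it follows that $E(u)\le2$ and that $\kappa=(1+s)^{k/2-1}$ equals $1+O(\Lambda^2\eta)$.

With $r_{L+1}=0$, the stationarity equations are
$$u_l=\chi(W_lu_{l-1}+b_l+e_l),\qquad e_l=(1-\kappa)r_l+\kappa\eta W_{l+1}^Tr_{l+1}.$$
Let $\delta=\max_l\|e_l\|$. Then $\|u_l-\bar u_l\|\le\Gamma\delta$, and so $\|r_l\|\le3\Lambda\Gamma(1+\delta)$. Substituting into $e_l$ gives
$$\delta\le O(\Lambda^3\Gamma\eta)(1+\delta).$$
A suitable moderate value of $1/\eta$ therefore ensures $|\ell(u_L)-\ell(\bar u_L)|\le1/4$.

Now let $0<\varepsilon\le1$, and suppose $E(u')\le(1+\varepsilon)^{2k}E(u)$. The function $x\mapsto(1+\|x\|_2^2)^{k/2}$ is strongly convex on bounded sets, uniformly in the dimension. Since the rest of $E$ is convex,
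$$\sum_l\eta^l\|r'_l-r_l\|^2=O(\varepsilon).$$
Hence $\|u'_L-u_L\|=O(\Gamma\eta^{-L/2}\sqrt\varepsilon)$. For a suitable moderate $1/\varepsilon$, every such $u'$ satisfies
$$|\ell(u_L')-F(z)|\le3/4.\tag{12}$$

**Step 3: the data set.** Put $\alpha_l=(\eta^l/n)^{1/k}u_l$ and $\alpha=(\alpha_1,\dots,\alpha_L)$. Define a matrix $A$ and an affine map $y(z)$ by
$$y(z)-A\alpha=\big(1,\ \sqrt{\eta/n}\;r_1,\ \dots,\ \sqrt{\eta^L/n}\;r_L\big).$$
Then $E(u)=\|y(z)-A\alpha\|_2^k+\|\alpha\|_k^k$, and $y(z)\neq0$.

Let $q=k/(k-1)$. The integral of $|\langle x,v\rangle|^q$ over unit vectors $x$ is a constant multiple of $\|v\|_2^q$. A fine Riemann sum gives a finite matrix $\Xi$ with
$$(1+\varepsilon)^{-1}\|v\|_2\le\|\Xi^Tv\|_q\le\|v\|_2 .$$
By duality, $\|v\|_2\le\|v\|_\Xi\le(1+\varepsilon)\|v\|_2$.

Take $X=[A,\Xi]$. Every solution $(\alpha',\alpha'')$ for the target $y(z)$ has $k$th power norm at least $E(u')$, where $u'$ corresponds to $\alpha'$. Also $\|y(z)\|_X^k\le(1+\varepsilon)^k\min E$. So the output of any formula $P/Q$ of ratio at most $1+\varepsilon$ satisfies (12).

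It follows that $Q(y(z))\,\ell(u'_L)$ represents $F$ on $\mathcal C$. This expression is a linear functional of $P(y(z))$, so the formula has degree at least $n^a$.

The matrix $X$ has at most $n(\log n)^{C_0}$ rows for a constant $C_0$. Given $M$, take $n=\lfloor M/(\log M)^{C_0}\rfloor$. Then $n^a>M^{1-\gamma}$, and monotonicity in $M$ completes the proof. ∎

**Remark 4:** Let $\varepsilon=M^{-o(1)}$ tend to zero faster than every power of $1/\log M$. By Theorems 1, 3 and 5, the least degree that guarantees ratio $1+\varepsilon$ is $M^{1+o(1)}$ for every fixed $k\ge1$ other than $2$.

## 5. Case Studies

Two examples at $k=3/2$ show where the dual form of [1] fails. That derivation supposes that the minimizer lies in the column space of $W=|X^T|^{\circ1/(k-1)}$. This would force it to equal $\theta=W(XW)^{-1}y$. The final estimate in [1, Theorem 2] takes its signs from $\theta$.

### 5.1 One sample

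Let $X=(1,-2)$ and $y=1$. The rank assumptions of that theorem hold, and $\theta=(-1,-4)^T/7$. The bridge solution is $(1,-4)^T/9$, since it is feasible and its signed square roots are proportional to $X^T$. Its first coefficient is positive, whereas that of the proposed estimate is not.

### 5.2 Two samples

Changing $W$ cannot rescue the supposition. Let
$$X=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix}.$$
The targets $(1,0)$, $(0,1)$ and $(1,1)$ have bridge solutions $(4,-1,1)/5$, $(-1,4,1)/5$ and $(1,1,4)/5$. Each is feasible, and its signed square roots are orthogonal to the kernel vector $(1,1,-1)$. The third solution is not the sum of the first two, so no linear formula is exact.

## 6. Conclusion

Every under-determined bridge problem has a rational closed form of degree $O(M/\varepsilon)$ with ratio $1+\varepsilon$. For $k=1$ we have determined the order of the best ratio at every degree, and its exact asymptotics for bounded targets. For all other $k\ne2$, near-optimality needs nearly linear degree.

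These are worst-case results about algebraic degree, with no restriction on the number of features. They do not bound running time or cover formulas with fractional powers of the targets, and the design in (3) may be costly to compute. For fixed $k>1$, $k\ne2$, the exact trade-off between the regimes of Theorems 4 and 5 remains open.

## References

1. K.-A. Toh, G. Molteni, Z. Lin, Deterministic bridge regression for compressive classification, arXiv:2203.09721.
2. I. E. Frank, J. H. Friedman, A statistical view of some chemometrics regression tools, *Technometrics* 35 (1993).
3. K.-A. Toh, L. Sun, Z. Lin, Deterministic stretchy regression, arXiv:1806.03404.
4. M. I. Kadec, M. G. Snobar, Certain functionals on the Minkowski compactum, *Mat. Zametki* 10 (1971).
5. D. R. Lewis, Finite dimensional subspaces of $L_p$, *Studia Math.* 63 (1978).
6. A. Sobczyk, Projections in Minkowski and Banach spaces, *Duke Math. J.* 8 (1941).
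7. I. Dokmanić, R. Gribonval, Beyond Moore–Penrose Part I: Generalized inverses that minimize matrix norms, arXiv:1706.08349.
8. J. Warren, Barycentric coordinates for convex polytopes, *Adv. Comput. Math.* 6 (1996).
9. A. Barvinok, Approximating a norm by a polynomial, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807 (2003).
10. A. Barvinok, Thrifty approximations of convex bodies by polytopes, *Int. Math. Res. Not.* (2014).
11. J. Kiefer, J. Wolfowitz, The equivalence of two extremum problems, *Canad. J. Math.* 12 (1960).
12. V. P. Zaharjuta, Transfinite diameter, Chebyshev constants, and capacity for compacta in $\mathbb C^n$, *Math. USSR Sbornik* 25 (1975).
13. E. Levin, D. S. Lubinsky, *Orthogonal Polynomials for Exponential Weights*, Springer, 2001.
14. P. L. Duren, *Theory of $H^p$ Spaces*, Academic Press, 1970.
15. M. Bun, J. Thaler, A nearly optimal lower bound on the approximate degree of $\mathrm{AC}^0$, *FOCS* 2017.
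16. A. A. Sherstov, P. Wu, Near-optimal lower bounds on the threshold degree and sign-rank of $\mathrm{AC}^0$, *STOC* 2019.
17. K. Funahashi, On the approximate realization of continuous mappings by neural networks, *Neural Networks* 2 (1989).
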